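# Optimal moment matching for bilinear systems with smooth inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how many states a reduced bilinear model needs, in the worst case over all bilinear systems with $m$ inputs, for its output error to be $O(t^{N+1})$ as $t\to0$. Matching Fliess coefficients on a nice selection guarantees this accuracy only at a worst-case order exponential in $N$. For smooth inputs and arbitrarily many outputs, we show that the optimal order is exactly the number of words whose length plus major index is at most $N$. This number is $\exp(\pi\sqrt{2mN/3}+O(\log N))$, and for $m=1$ it is the sum of the first $N+1$ partition numbers. For inputs of Hölder regularity $s$, the optimal order is $\lambda^N$ up to polynomial factors, where $\lambda^{s+1}=\lambda^s+m$. With a single output, each of these orders is replaced by its square root, up to a factor $O(N)$.

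## 1. Introduction

This paper concerns the limits of model reduction for bilinear systems. Petreczky, Wisniewski and Leth (2016) reduce such a system by preserving its Fliess coefficients on a *nice selection*, that is, a prefix-closed or suffix-closed set of words. Their error bound is governed by the largest $N$ for which the selection contains every word of length at most $N$. There are exponentially many such words. We ask how far this cost can be lowered when the inputs have some regularity.

**Problem Formulation**

Fix $m\ge1$ and consider a bilinear system $\Sigma$,
$$\dot x=A_0x+\sum_{i=1}^m u_iA_ix,\qquad x(0)=x_0,\qquad y=Cx, \tag{1}$$
with $x\in\mathbb R^n$ and $y\in\mathbb R^p$. The number $n$ is its order. Let $\mathcal U$ be a class of locally bounded inputs, and let $N\ge1$. A bilinear system $\bar\Sigma$ with output $\bar y$ is a *$(\mathcal U,N)$-approximation* of $\Sigma$ if
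$$y(t)-\bar y(t)=O(t^{N+1})\quad\text{as }t\downarrow0,\qquad\text{for every }u\in\mathcal U.$$
The implied constant may depend on $u$.

Let $r_N(\mathcal U)$ be the least $r$ such that every $\Sigma$, whatever $n$ and $p$, has such an approximation of order at most $r$. Define $r^1_N(\mathcal U)$ in the same way for $p=1$. We prove the following.

- **(i)** For the class $\mathcal U_\infty$ of smooth inputs,
$$r_N(\mathcal U_\infty)=\#\{w\in\{0,\dots,m\}^*: |w|+\operatorname{maj}(w)\le N\}=e^{\pi\sqrt{2mN/3}+O(\log N)},$$
where $\operatorname{maj}$ is the major index. For $m=1$, this equals $P(1)+\dots+P(N+1)$, where $P$ is the partition function.
- **(ii)** For the class $\mathcal U_s$ of inputs of Hölder regularity $0\le s<\infty$,
$$r_N(\mathcal U_s)=\lambda_s^{N+O(\log N)},$$
where $\lambda_s>1$ solves $\lambda^{s+1}=\lambda^s+m$.
- **(iii)** For every class $\mathcal U$,
$$\sqrt{r_N(\mathcal U)/(m+3)}\ \le\ r_N^1(\mathcal U)\ \le\ 2N\big(\sqrt{r_N(\mathcal U)}+1\big).$$

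The constants in $O(\log N)$ depend only on $m$ and $s$. The lower bounds apply to all bilinear models, however they are constructed. For one input and $N=20$, the worst-case order falls from $2\,097\,151$ for nice selections to $3505$ for smooth inputs, and $3504$ states do not suffice.

**Prior work**

Matching all words up to a given length is the partial realization problem of Isidori (1973). Nice selections were used for reduction by Baştuğ et al. (2016) and Petreczky et al. (2016). For Krylov and interpolation methods, see Bai and Skoogh (2006), Breiten and Damm (2010), and Flagg and Gugercin (2015).

Several methods already exploit structure in the input or redundancy among moments. Gunupudi and Nakhla (1999) project onto Taylor coefficients of a state trajectory, and our projection applies that idea to all smooth inputs at once. Li and Pileggi (2003) obtain smaller bases by grouping multivariate moments. Astolfi (2010) and Padhi and Gugercin (2026) match responses to a prescribed signal generator. Wang and Sontag (1989) showed that output derivatives of all orders along smooth inputs span the same observation space as all iterated Lie derivatives. Result (i) counts, for a universal bilinear system, how much of that space is seen by order $N$. We know of no earlier determination of the optimal order for smooth or Hölder inputs.

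Two of our tools have close relatives elsewhere. Lemma 3 adapts the straightening of descent monomials (Garsia and Stanton, 1984). The leading terms of its relations are those of Wood's rational hit problem, studied by Hivert and Thiéry and by Bergeron, Garsia and Wallach (2008). That problem was recently solved by Dotsenko with a twisted de Rham argument; see *Elementary modifications of Q-manifolds* (2026). We claim nothing new about it, and we prove directly the statement on iterated integrals that we need. The proof of (iii) uses the nested sampling pattern of tensor-train cross interpolation (Oseledets and Tyrtyshnikov, 2010). A similar square-root saving for arithmetic circuits is due to Lovett (2011).

**Contents of the paper**

Section 2 fixes notation. Section 3 associates a space of moments with each input class and estimates its dimension. Section 4 turns that dimension into upper and lower bounds on the order and gives an algorithm. Section 5 contains an example.

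## 2. Preliminaries

### 2.1 Notation

The set $\mathbb N$ includes $0$. For a vector $a$ of nonnegative numbers, $|a|$ is the sum of its entries. The indicator vector of a set $J$ is $1_J$. Norms are Euclidean norms or the induced operator norms.

Let $Q=\{0,\dots,m\}$, and let $Q^*$ be the set of words over $Q$, with empty word $\epsilon$. For $w=w_1\cdots w_k$, put $|w|=k$, and let $|w|_+$ be the number of nonzero letters. A *descent* is an index $i<k$ with $w_i>w_{i+1}$. The *major index* $\operatorname{maj}(w)$ is the sum of the descents, and $\operatorname{inv}(w)$ is the number of pairs $i<j$ with $w_i>w_j$.

We use two classical facts; see Andrews (1976), Chapters 3 and 5.

- **(F1)** (MacMahon.) Consider the words with $k_q$ occurrences of each letter $q$. The number with $\operatorname{maj}=j$ equals the number with $\operatorname{inv}=j$. It also equals the number of $m$-tuples of partitions of total size $j$ whose $i$th member has at most $k_i$ parts, each at most $k_0+\dots+k_{i-1}$.
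- **(F2)** (Hardy and Ramanujan.) $P(j)\sim e^{\kappa\sqrt j}/(4\sqrt3\,j)$, where $\kappa=\pi\sqrt{2/3}$.

The class $\mathcal U_0$ consists of all locally bounded measurable maps $[0,\infty)\to\mathbb R^m$, and $\mathcal U_\infty$ of the $C^\infty$ ones. For $0<s<\infty$ and $l=\lceil s\rceil-1$, the class $\mathcal U_s$ consists of the $C^l$ inputs whose $l$th derivative is locally Hölder with exponent $s-l$. Thus $\mathcal U_1$ is the class of locally Lipschitz inputs.

### 2.2 Fliess series of bilinear systems

With $u_0=1$, set $A_w=A_{w_k}\cdots A_{w_1}$ and
$$V_w[u](t)=\int_{0<\tau_1<\dots<\tau_k<t}u_{w_1}(\tau_1)\cdots u_{w_k}(\tau_k)\,d\tau,\qquad V_\epsilon=1.$$
The solution of (1) is $x(t)=\sum_wV_w[u](t)A_wx_0$. For $\gamma\subseteq Q^*$, a *$\gamma$-partial realization* of $\Sigma$ is a system with the same coefficients $CA_wx_0$ for all $w\in\gamma$.

Let $E_N$ be the Euclidean space with the words of length at most $N$ as an orthonormal basis. Define
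$$S_N[u](t)=\sum_{|w|\le N}V_w[u](t)\,w,$$
and let $R_\Sigma:E_N\to\mathbb R^n$ be the linear map $w\mapsto A_wx_0$. For every $u\in\mathcal U_0$,
$$x(t)=R_\Sigma S_N[u](t)+O(t^{N+1}). \tag{2}$$

The *free system* $\Sigma_N$ has state space $E_N$ and initial state $\epsilon$. Its matrices act by $A_qw=wq$ if $|w|<N$, and $A_qw=0$ if $|w|=N$. The map $R_{\Sigma_N}$ is the identity. The output matrix will be chosen as needed.

## 3. Moment spaces for classes of inputs

We begin by identifying the combinations of Fliess coefficients that must be matched.

**Definition 1 (Moment space).** For $\mathcal U\subseteq\mathcal U_0$, let
$$K_N(\mathcal U)=\{c\in E_N:\langle c,S_N[u](t)\rangle=O(t^{N+1})\text{ for every }u\in\mathcal U\}.$$
The *moment space* is $M_N(\mathcal U)=K_N(\mathcal U)^\perp$.

**Lemma 1.** The system $\bar\Sigma$ is a $(\mathcal U,N)$-approximation of $\Sigma$ if and only if $CR_\Sigma=\bar CR_{\bar\Sigma}$ on $M_N(\mathcal U)$. Moreover, for $u\in\mathcal U$, the distance from $S_N[u](t)$ to $M_N(\mathcal U)$ is $O(t^{N+1})$.

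*Proof.* By (2), approximation means that each row of $CR_\Sigma-\bar CR_{\bar\Sigma}$ belongs to $K_N(\mathcal U)$. For the second statement, pair $S_N[u](t)$ with an orthonormal basis of $K_N(\mathcal U)$. ∎

**Remark 1 (Relationship with nice selections).** Suppose that $\gamma$ omits a word $w$ with $|w|\le N$. Give $\Sigma_N$ the output $\langle w,x\rangle$. The zero system is then a $\gamma$-partial realization, and its error on the constant input $(1,\dots,1)$ is $t^{|w|}/|w|!$. Hence matching on $\gamma$ guarantees the error $O(t^{N+1})$ only if $\gamma$ contains all words of length at most $N$, even when the inputs are constant.

We therefore replace words by linear combinations of words. For a permutation $\sigma$ of $\{1,\dots,k\}$, let
$$\Delta_\sigma=\{\tau:0<\tau_{\sigma(1)}<\dots<\tau_{\sigma(k)}<1\},\qquad w_\sigma=w_{\sigma(1)}\cdots w_{\sigma(k)}.$$
For $w\in Q^k$ and $a\in[0,\infty)^k$, write $\tau^a=\prod_i\tau_i^{a_i}$ and define
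$$z(w,a)=\sum_\sigma\Big(\int_{\Delta_\sigma}\tau^a\,d\tau\Big)w_\sigma=\sum_\sigma\frac{w_\sigma}{\prod_{i=1}^k(i+a_{\sigma(1)}+\dots+a_{\sigma(i)})}. \tag{3}$$
This vector is unchanged when the pairs $(w_i,a_i)$ are permuted.

Let $d(w)_i$ be the number of descents of $w$ that are at least $i$, so that $|d(w)|=\operatorname{maj}(w)$. Put $z_w=z(w,d(w))$, with $z_\epsilon=\epsilon$, and
$$\gamma_N=\{w\in Q^*:|w|+\operatorname{maj}(w)\le N\}.$$

**Theorem 1 (Smooth inputs).**

(A) The vectors $z_w$, $w\in\gamma_N$, form a basis of $M_N(\mathcal U_\infty)$.

(B) For fixed $m$, $\log|\gamma_N|=\pi\sqrt{2mN/3}+O(\log N)$. For $m=1$, $|\gamma_N|=\sum_{j=1}^{N+1}P(j)$.

The set $\gamma_N$ is prefix closed and suffix closed. So the moments are still indexed by a nice selection, but each index now stands for a combination of rearrangements of a word. The proof requires two lemmas.

**Lemma 2.** $M_N(\mathcal U_\infty)$ is spanned by the vectors $z(w,a)$ with $a\in\mathbb N^{|w|}$ and $|w|+|a|\le N$.

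*Proof.* Temporarily allow all of $u_0,\dots,u_m$ to be polynomials, $u_q(t)=\sum_{j\le N}u_{q,j}t^j$, and denote this tuple by $\hat u$. Expanding the iterated integrals and averaging over permutations gives
$$\sum_{|v|=k}V_v[\hat u](t)\,v=\frac1{k!}\sum_{w\in Q^k}\sum_a t^{k+|a|}\Big(\prod_{i=1}^ku_{w_i,a_i}\Big)z(w,a). \tag{4}$$
Replacing a smooth input by its Taylor polynomial of degree $N$ changes $S_N$ by $O(t^{N+1})$. By (4), any $c$ orthogonal to the stated vectors therefore belongs to $K_N(\mathcal U_\infty)$.

Conversely, let $c\in K_N(\mathcal U_\infty)$, and suppose that $u_0(0)>0$. Put $\theta(t)=\int_0^tu_0$, and choose a smooth input $\tilde u$ with $\tilde u_i=(u_i/u_0)\circ\theta^{-1}$ near $0$. Substitution gives $V_w[\hat u](t)=V_w[\tilde u](\theta(t))$ for small $t$. Hence $\langle c,S_N[\hat u](t)\rangle=O(t^{N+1})$.

The coefficients of $1,t,\dots,t^N$ in this expression are polynomials in the $u_{q,j}$. They vanish on the open set $u_{0,0}>0$, so they vanish identically. By (4), the coefficient of $t^{|w|+|a|}\prod_iu_{w_i,a_i}$ is a positive multiple of $\langle c,z(w,a)\rangle$. Thus $c$ is orthogonal to the stated vectors. ∎

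**Lemma 3.** For $w\in Q^k$ and $a\in\mathbb N^k$, the vector $z(w,a)$ is a linear combination of the $z_v$ with $v\in Q^k$ and $\operatorname{maj}(v)\le|a|$. The vectors $z_v$, $v\in Q^k$, are linearly independent.

*Proof.* We first derive relations among the vectors (3). For $b\in\mathbb N^k$ and $1\le j\le k$, consider the vector field with components
$$F_i(\tau)=(\tau_i-1)\sum_{J\ni i,\ |J|=j}\tau^{b+1_J},\qquad i=1,\dots,k,$$
where $J\subseteq\{1,\dots,k\}$. We have $F_i=0$ when $\tau_i\in\{0,1\}$, and $F_i=F_l$ when $\tau_i=\tau_l$. So $F$ is tangent to every facet of every $\Delta_\sigma$, and $\int_{\Delta_\sigma}\operatorname{div}F=0$. Computing the divergence gives
$$\sum_{|J|=j}\sum_{i\in J}(b_i+2)\,z(w,b+1_J)=\sum_{|J|=j}\sum_{i\in J}(b_i+1)\,z(w,b+1_{J\setminus\{i\}}). \tag{5}$$

We prove the first statement by lexicographic induction on
$$\Psi(w,a)=\Big(|a|,\ \sum_ia_i^2,\ \sum_i(m-w_i)a_i\Big)\in\mathbb N^3.$$
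Permute the pairs $(w_i,a_i)$ so that $a_1\ge\dots\ge a_k$, with $w_i\le w_{i+1}$ whenever $a_i=a_{i+1}$. This changes neither $z(w,a)$ nor $\Psi(w,a)$. Set $a_{k+1}=0$. Let $\delta_i=1$ if $i$ is a descent of $w$, and $\delta_i=0$ otherwise. Then
$$a_i-a_{i+1}\ge\delta_i,\qquad i=1,\dots,k. \tag{6}$$
If equality holds throughout, then $a=d(w)$ and we are done.

Otherwise, choose $j$ for which (6) is strict. Put $J_0=\{1,\dots,j\}$ and $b=a-1_{J_0}$. The vector $b$ also satisfies (6), so $b\in\mathbb N^k$. Apply (5). Every term on its right has a smaller first component of $\Psi$. A term $z(w,b+1_J)$ on its left has the same first component, and we compare the other two.

Since $b$ is nonincreasing, $\sum_{i\in J}b_i\le\sum_{i\in J_0}b_i$. If this inequality is strict, the second component of $\Psi$ is smaller. If it is an equality, $J$ and $J_0$ differ only within the block $\{i:b_i=b_j\}$. By (6) for $b$, the letters are nondecreasing on that block, so
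$$\sum_{i\in J}(m-w_i)\le\sum_{i\in J_0}(m-w_i).$$
If this is strict, the third component is smaller. If it is an equality, $J$ and $J_0$ select the same multiset of letters from the block, and $z(w,b+1_J)=z(w,a)$.

The coefficients on the left of (5) are positive, and $J=J_0$ occurs. Thus (5) expresses a positive multiple of $z(w,a)$ through terms with smaller $\Psi$. This completes the induction.

For independence, let $c\in\operatorname{Span}Q^k$ be orthogonal to all $z_v$. Then it is orthogonal to all $z(w,a)$ with $a\in\mathbb N^k$. For each $w$, the step function
$$\phi_{c,w}=\sum_\sigma\langle c,w_\sigma\rangle1_{\Delta_\sigma} \tag{7}$$
is therefore orthogonal to every polynomial on $[0,1]^k$. It vanishes almost everywhere, so $\langle c,w\rangle=0$. Hence the $(m+1)^k$ vectors $z_v$ span a space of dimension $(m+1)^k$. ∎

*Proof of Theorem 1.* **Part (A)** follows from Lemmas 2 and 3.

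**Part (B).** By (F1), we may count words with $|w|+\operatorname{inv}(w)\le N$. For $m=1$,
$$\operatorname{inv}(1w0)=|w|+\operatorname{inv}(w)+1.$$
Binary words that begin with $1$, end with $0$ and have $j$ inversions correspond bijectively to partitions of $j$: record the number of zeros to the right of each $1$. This gives the exact formula.

For general $m$, (F1), (F2) and concavity of the square root give
$$|\gamma_N|\le(N+1)^{m+1}\sum_{j_1+\dots+j_m\le N}\prod_iP(j_i)=O\big(N^{2m+1}e^{\kappa\sqrt{mN}}\big).$$

For the lower bound, let $N$ be large, and put
$$B=\lceil2\sqrt N\log N\rceil,\qquad j=\Big\lfloor\frac{N-(m+1)B}m\Big\rfloor.$$
At most $jP(j-B)$ partitions of $j$ have a part exceeding $B$. By conjugation, the same bound holds for those with more than $B$ parts. By (F2),
$$\frac{P(j-B)}{P(j)}=O\big(e^{-\kappa B/(2\sqrt j)}\big)=O(N^{-\kappa}).$$
Since $\kappa>1$, at least half the partitions of $j$ have at most $B$ parts, each at most $B$. Apply (F1) with all $k_q=B$. It gives $|\gamma_N|\ge(P(j)/2)^m$. Finally, $m\sqrt j=\sqrt{mN}-O(\log N)$. ∎

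We turn to inputs of finite regularity. For $0\le s<\infty$, put
$$\omega(w)=|w|+s|w|_+,\qquad\gamma_{N,s}=\{w:\omega(w)<N+1\}.$$

**Theorem 2 (Hölder inputs).** For $0\le s<\infty$:

(A) $\gamma_{N,s}\subseteq M_N(\mathcal U_s)$.

(B) $\dim M_N(\mathcal U_s)\le(N+1)^{m\lceil s\rceil}|\gamma_{N,s}|$.

(C) $\lambda_s^{N+1}\le m|\gamma_{N,s}|+1\le\lambda_s^{N+s+2}$.

Thus no finite amount of regularity removes the exponential growth. Its base decreases from $\lambda_0=m+1$ towards $1$ as $s$ increases. For one Lipschitz input, the base is the golden ratio.

*Proof.* **Part (A).** Let $c\in K_N(\mathcal U_s)$ and $w\in\gamma_{N,s}$. We must show that $\langle c,w\rangle=0$. If $w$ has no nonzero letter, this follows by taking $u=0$.

Otherwise, put $k=|w|$, $J=\{i:w_i\ne0\}$ and $j=|J|$. Set $a_i=0$ for $i\notin J$. For $i\in J$, choose real $a_i>s$ with $k+|a|<N+1$. These choices form a nonempty open set. With $e_1,\dots,e_m$ the standard basis of $\mathbb R^m$, the input
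$$u(t)=\sum_{i\in J}\xi_it^{a_i}e_{w_i}$$
belongs to $\mathcal U_s$ for all real $\xi_i$.

The function $\langle c,S_N[u](t)\rangle$ is a polynomial of degree at most $N$ in $\xi$, and each of its values is $O(t^{N+1})$. By interpolation, so is each coefficient. In the coefficient of $\prod_{i\in J}\xi_i$, words of length $k'$ contribute a multiple of $t^{k'+|a|}$. The contribution for $k'=k$ is
$$t^{k+|a|}\langle c,z(w,a)\rangle/(k-j)!.$$
Hence $\langle c,z(w,a)\rangle=0$. By (3), this quantity is rational in $(a_i)_{i\in J}$, so it also vanishes for all nonnegative integer values of these exponents.

Now integrate (7) over the variables $\tau_i$, $i\notin J$. The result is orthogonal to all polynomials in the remaining variables, so it vanishes almost everywhere. Call those variables $\theta_1,\dots,\theta_j$, in order of their indices, and call their letters $q_1,\dots,q_j$. On the simplex $0=\theta_0<\theta_1<\dots<\theta_{j+1}=1$, the result equals
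$$(k-j)!\sum_{l_0+\dots+l_j=k-j}\langle c,0^{l_0}q_10^{l_1}\cdots q_j0^{l_j}\rangle\prod_{i=0}^j\frac{(\theta_{i+1}-\theta_i)^{l_i}}{l_i!}.$$
Monomials of a fixed degree in the barycentric coordinates of a simplex are linearly independent. So all these coefficients vanish, including $\langle c,w\rangle$.

**Part (B).** Write $u=\varphi+v$, where $\varphi$ is a polynomial of degree less than $s$ and $v(t)=O(t^s)$. For $s=0$, take $\varphi=0$. We claim that there is a finite expansion
$$V_w[\varphi+v](t)=\sum_{w'}g_{w,w'}(\varphi)V_{w'}[v](t),$$
where each $g_{w,w'}$ is a polynomial of degree at most $|w|$ in the $m\lceil s\rceil$ coefficients of $\varphi$, independent of $v$ and $t$.

Indeed, $tV_{w'}[v](t)$ is the sum of the iterated integrals obtained by inserting a $0$ at each position of $w'$. The span of the $V_{w'}[v]$ is therefore closed under multiplication by $t$. It is also closed under integration against $1,v_1,\dots,v_m$. The claim follows by induction on $|w|$.

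Since $V_{w'}[v](t)=O(t^{\omega(w')})$, a vector $c$ belongs to $K_N(\mathcal U_s)$ whenever $\sum_w\langle c,w\rangle g_{w,w'}$ is the zero polynomial for each $w'\in\gamma_{N,s}$. These are at most $(N+1)^{m\lceil s\rceil}|\gamma_{N,s}|$ linear conditions.

**Part (C).** Regard $\gamma_{N,s}$ as the set of internal vertices of a full $(m+1)$-ary tree. There are $m|\gamma_{N,s}|+1$ leaves, and each leaf $w$ satisfies $N+1\le\omega(w)<N+s+2$. Since $\lambda_s^{-1}+m\lambda_s^{-s-1}=1$, the weight $\lambda_s^{-\omega(w)}$ of an internal vertex is the sum of the weights of its children. The leaf weights therefore sum to $1$, which gives both inequalities. ∎

## 4. Model reduction by moment spaces

In this section, $\mathcal U\subseteq\mathcal U_0$ is arbitrary, $M=M_N(\mathcal U)$ and $D=\dim M$.

**Theorem 3 (Arbitrarily many outputs).** Let the columns of $W$ be an orthonormal basis of $R_\Sigma M$. Then
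$$\bar A_q=W^TA_qW,\qquad\bar C=CW,\qquad\bar x_0=W^Tx_0$$
define a $(\mathcal U,N)$-approximation of $\Sigma$ of order at most $D$. Some system with $D$ outputs has no such approximation of smaller order. Consequently, $r_N(\mathcal U)=D$.

Together with Theorems 1 and 2, this proves (i) and (ii).

*Proof.* Fix $u\in\mathcal U$, and put $A(t)=\sum_{q\in Q}u_q(t)A_q$. By (2) and Lemma 1,
$$\eta(t):=(I-WW^T)x(t)=O(t^{N+1}).$$
The vector $e=W^Tx-\bar x$ satisfies
$$\dot e=W^TAWe+W^TA\eta,\qquad e(0)=0,$$
and $y-\bar y=C(\eta+We)$. If $\|A\|\le L$ on $[0,t]$, Gronwall's inequality gives
$$\|y(t)-\bar y(t)\|\le\|C\|e^{Lt}\sup_{\tau\le t}\|\eta(\tau)\|. \tag{8}$$
This proves the first statement.

For the second, take $\Sigma_N$, with the rows of $C$ forming a basis of $M$. Then $CR_{\Sigma_N}$ has rank $D$ on $M$. By Lemma 1, this map factors through the state space of any $(\mathcal U,N)$-approximation. ∎

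**Remark 2 (An error bound on a fixed interval).** Take $\mathcal U=\mathcal U_\infty$. Suppose that $u$ extends holomorphically to a neighbourhood of the complex disc $|t|\le\rho$, and that $\|A(t)\|\le L$ on the disc. Then $\|\eta\|\le\|x_0\|e^{L\rho}$ there, and $\eta$ vanishes to order at least $N+1$ at $0$. The Schwarz lemma and (8) give
$$\|y(t)-\bar y(t)\|\le\|C\|\,\|x_0\|\,e^{L(\rho+t)}(t/\rho)^{N+1},\qquad0\le t\le\rho.$$
For these inputs and a fixed horizon $T<\rho$, error $\delta$ is thus attained with $\exp(O(\sqrt{\log(1/\delta)}))$ states. The constant depends on $m,L,\rho,T$ and $\|C\|\|x_0\|$, but not on $n$.

With one output, the order can be lowered further.

**Theorem 4 (One output).**
$$\sqrt{D/(m+3)}\le r_N^1(\mathcal U)\le2N(\sqrt D+1).$$
In particular,
$$r^1_N(\mathcal U_\infty)=e^{\pi\sqrt{mN/6}+O(\log N)},\qquad r^1_N(\mathcal U_s)=\lambda_s^{N/2+O(\log N)}.$$

*Proof.* Every linear functional on $M$ is the restriction of $CR_{\Sigma_N}$ for some row $C$. By Lemma 1, $r^1_N(\mathcal U)$ is therefore the least order at which every functional on $M$ can be realized.

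**Lower bound.** A system of order $r\ge1$ has $(m+1)r^2+2r\le(m+3)r^2$ parameters, and smaller systems can be padded to order $r$. Its functional on $M$ depends polynomially on these parameters. A polynomial map onto $\mathbb R^D$ needs at least $D$ variables.

**Upper bound.** Put $r=\lfloor\sqrt D\rfloor+1$. Multiply words by concatenation, extended bilinearly. For $\zeta\in Z=\mathbb R^{m+1}$, let $\ell(\zeta)=\epsilon+\sum_{q\in Q}\zeta(q)\,q\in E_1$. To $v\in M$, associate the polynomial
$$f_v(\zeta_1,\dots,\zeta_N)=\langle v,\ell(\zeta_1)\cdots\ell(\zeta_N)\rangle.$$
The products on the right span $E_N$, so these polynomials form a space $\mathcal F$ of dimension $D$.

*Step 1: dependence on a grid.* Fix $1\le l<N$. Consider points $a^1,\dots,a^r\in Z^l$ and $b^1,\dots,b^r\in Z^{N-l}$ with indeterminate coordinates. Since $r^2>D$, the evaluations $f\mapsto f(a^\alpha,b^\beta)$ on $\mathcal F$ are linearly dependent over the field of rational functions. Thus one of them is a combination of the others. Permuting the $a^\alpha$ and the $b^\beta$ shows that each of them is.

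Let $\Pi_l(a,b)$ be a nonzero common denominator of these relations. Wherever $\Pi_l\ne0$, a member of $\mathcal F$ that vanishes at $r^2-1$ points of the grid also vanishes at the remaining point.

*Step 2: a set of uniqueness.* Choose $g^1,\dots,g^r,h^1,\dots,h^r\in Z^N$ whose coordinates are algebraically independent over the field generated by the coefficients of all the $\Pi_l$. For $f\in\mathcal F$ and $0\le i<j\le N$, let $T(i,j)$ be the statement
$$f(g^\alpha_1,\dots,g^\alpha_i,\zeta_{i+1},\dots,\zeta_j,h^\beta_{j+1},\dots,h^\beta_N)=0\quad\text{for all }\alpha,\beta,\zeta.$$
We claim that $T(i,l)$ and $T(l,j)$ imply $T(i,j)$. Fix $\alpha,\beta$, and set
$$a^\alpha=(g_1^\alpha,\dots,g_i^\alpha,\zeta_{i+1},\dots,\zeta_l),\qquad b^\beta=(\zeta_{l+1},\dots,\zeta_j,h_{j+1}^\beta,\dots,h_N^\beta).$$
For the other indices, set $a^{\alpha'}=(g_1^{\alpha'},\dots,g_l^{\alpha'})$ and $b^{\beta'}=(h_{l+1}^{\beta'},\dots,h_N^{\beta'})$.

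By $T(l,j)$, $f$ vanishes on every row of this grid except possibly row $\alpha$. By $T(i,l)$, it vanishes on row $\alpha$ except possibly in column $\beta$. Algebraic independence ensures that $\Pi_l(a,b)$ is a nonzero polynomial in $\zeta$. Step 1 gives $f(a^\alpha,b^\beta)=0$ for a dense set of $\zeta$, hence for all $\zeta$. This proves the claim.

It follows that the statements $T(i,i+1)$, $0\le i<N$, together imply $T(0,N)$, which says that $f=0$.

*Step 3: realization.* Put $H_j^\beta=\ell(h_{j+1}^\beta)\cdots\ell(h_N^\beta)$, with empty products equal to $\epsilon$. By Step 2, no nonzero element of $M$ is orthogonal to all the vectors
$$\ell(g_1^\alpha)\cdots\ell(g_i^\alpha)\,\mu\,H_{i+1}^\beta,\qquad0\le i<N,\quad\mu\in E_1.$$
Hence any functional on $M$ is the restriction of $\langle c,\cdot\rangle$ for some $c=\sum_\alpha c_0^\alpha$, where
$$c_j^\alpha=\sum_{i=j}^{N-1}\sum_\beta\ell(g_{j+1}^\alpha)\cdots\ell(g_i^\alpha)\,\mu_{i\alpha\beta}\,H_{i+1}^\beta,\qquad\mu_{i\alpha\beta}\in E_1.$$
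Let $X_0=\mathbb Rc$ and $X_N=\mathbb R\epsilon$. For $0<j<N$, let $X_j$ be spanned by the $2r$ vectors $c_j^\alpha$ and $H_j^\beta$. Splitting off the first factor shows that $X_j\subseteq\operatorname{Span}(E_1X_{j+1})$ for $j<N$.

Let $\partial_q$ be the linear map that deletes an initial letter $q$ and annihilates words not beginning with $q$. For $\mu\in E_1$,
$$\partial_q(\mu v)=\langle\mu,q\rangle v+\langle\mu,\epsilon\rangle\partial_qv.$$
By downward induction on $j$, each space $X_j+\dots+X_N$ is invariant under every $\partial_q$.

Take $X_0+\dots+X_N$ as the state space, with $\bar A_q=\partial_q$, $\bar x_0=c$ and $\bar C=\langle\epsilon,\cdot\rangle$. Then $\bar C\bar A_w\bar x_0=\langle c,w\rangle$ for $|w|\le N$. The order is at most $2+2r(N-1)\le2Nr$. ∎

We finish by computing the matrix $W$ of Theorem 3 for smooth inputs, without forming the exponentially large space $E_N$. Let $\nu$ range over finite multisets of pairs $(i,j)$ with $1\le i\le m$ and $j\in\mathbb N$. Let $\operatorname{wt}(\nu)$ be the sum of $j+1$ over the elements of $\nu$.

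**Algorithm 1.** *Inputs:* $A_0,\dots,A_m$, $x_0$ and $N$. *Output:* $W$.

1. Set $\xi_{0,\emptyset}=x_0$, and set $\xi_{k,\nu}=0$ whenever $k<\operatorname{wt}(\nu)$.
2. For $k=1,\dots,N$ and $\operatorname{wt}(\nu)\le k$, compute
$$\xi_{k,\nu}=\frac1k\Big(A_0\xi_{k-1,\nu}+\sum_{(i,j)}A_i\xi_{k-1-j,\ \nu-(i,j)}\Big).$$
The sum is over the distinct elements of $\nu$, and $\nu-(i,j)$ removes one copy.
3. Return an orthonormal basis of the span of all the $\xi_{k,\nu}$.

**Lemma 4.** Algorithm 1 returns a basis of $R_\Sigma M_N(\mathcal U_\infty)$. For fixed $m$, it uses $|\gamma_N|N^{O(1)}$ matrix-vector products.

*Proof.* Substitute $u_i(t)=\sum_ju_{i,j}t^j$ in (1). The recursion shows that $\xi_{k,\nu}$ is the coefficient of $t^k\prod_{(i,j)\in\nu}u_{i,j}$ in $x(t)$. For $\Sigma_N$, the orthogonal complement of these vectors is $K_N(\mathcal U_\infty)$ by Definition 1. For general $\Sigma$, they are the images of those vectors under $R_\Sigma$, by (2). A multiset $\nu$ is an $m$-tuple of partitions of total size $\operatorname{wt}(\nu)$, so the count follows from the proof of Theorem 1(B). ∎

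## 5. Example

Let $m=1$, and write words in brackets. The first saving occurs at $N=2$. We have
$$z_{01}=\tfrac12[01]+\tfrac12[10],\qquad z_{10}=\tfrac13[01]+\tfrac16[10].$$
The word $01$ belongs to $\gamma_2$, whereas $10$ first appears in $\gamma_3$. For smooth inputs and error $O(t^3)$, it therefore suffices to project onto the six vectors
$$x_0,\quad A_0x_0,\quad A_1x_0,\quad A_0^2x_0,\quad(A_0A_1+A_1A_0)x_0,\quad A_1^2x_0.$$
The discarded direction corresponds to
$$V_{01}[u](t)-V_{10}[u](t)=\int_0^t(2\tau-t)u(\tau)\,d\tau.$$
For smooth $u$, this is $\dot u(0)t^3/6+O(t^4)$. For $u(t)=\sqrt t$, it is $2t^{5/2}/15$, so the direction cannot be discarded for the class $\mathcal U_{1/2}$.

Next, consider $\Sigma_N$ with $C=I$. Projection onto the reachability space of a nice column selection $\gamma$ produces outputs in the span of $\gamma$. By the computation in Remark 1, such a projection cannot remove a single state and keep the error $O(t^{N+1})$ on constant inputs. The table compares it with the optimum given by Theorems 1 and 3.

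| $N$ | Order with a nice column selection | Optimal order for smooth inputs |
|---:|---:|---:|
| 2 | 7 | 6 |
| 3 | 15 | 11 |
| 5 | 63 | 29 |
| 10 | 2047 | 194 |
| 20 | 2 097 151 | 3505 |

## 6. Conclusion

For bounded measurable inputs and arbitrarily many outputs, matching all words up to length $N$ is worst-case optimal for the error $O(t^{N+1})$. Hölder regularity lowers the base of the exponential cost. Smoothness replaces it by a partition count, which one orthogonal projection attains exactly. A single output halves the exponent in each case.

The polynomial factors in Theorems 2 and 4 remain undetermined. Our lower bounds concern accuracy as $t\to0$, and we do not claim that the fixed-horizon estimate of Remark 2 is optimal.
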